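\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newenvironment{pf}{\noindent\emph{Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\Lu}{L_{\mathrm{undir}}}
\newcommand{\PrO}{\mathrm{Pr}_{O(d)}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\diag}{\mathrm{diag}}

\title{A short convergence proof for distributed synchronization\\
of orthogonal matrices over graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the distributed algorithm of Thunberg,
Bernard and Goncalves for symmetric graphs converges to a solution of the
spectral relaxation of the synchronization problem. The proof reads a single
eigenvector equation row by row. It needs neither perturbation theorems for
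eigenvectors nor powers of perturbed matrices, and it yields a geometric rate.
The original statement needs three corrections, each of which is implicit in
the original proof. An example with three nodes shows that none of them can be
omitted.
\end{abstract}

\section{Introduction}
This paper revisits the main result of Thunberg, Bernard and
Goncalves~\cite[Proposition~14]{tbg}. Each edge $(i,j)$ of a graph carries an
orthogonal matrix $R_{ij}$, and the nodes look for orthogonal matrices $R_i$
such that $R_i^TR_j$ is close to $R_{ij}$. The result says that Algorithm~1
of~\cite{tbg}, in which only neighbors exchange data, solves the spectral
relaxation of this problem in the limit. Camera networks and image registration
are among the applications.

Spectral relaxations for synchronization were studied by Singer~\cite{singer}
and by Wang and Singer~\cite{ws}. Kempe and McSherry~\cite{km} compute
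eigenvectors over a network by orthogonal iteration, with an inner averaging
loop at every step. The algorithm of~\cite{tbg} has no such loop. It runs a
plain power iteration, and each node separates the eigenvectors by diagonalizing
the quotient of its last two iterates. The same authors later treated Euclidean
transformations~\cite{tbg2}.

The only proof of the result known to us is the one in~\cite{tbg}. It starts
from a separate convergence result (Proposition~13 there), applies a
perturbation lemma for eigenvectors, and expands the $k$-th inverse power of the
perturbed quotient. It ends with a convolution argument and a discussion of
singular vectors. The expansion is the delicate step, and the norm estimate
given for it is not sufficient; see Remark~\ref{rem:power}.

The contribution of this work is an elementary and self-contained proof
(Proposition~\ref{prop:main}). The first three steps above are replaced by
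equation~\eqref{eq:key}. One row of that equation controls an eigenvalue, and
the other rows control the eigenvector, each to the accuracy that is needed.

Taken literally, Proposition~14 of~\cite{tbg} is false
(Section~\ref{sec:example}). We prove it with the following corrections and
with no further assumptions.
\begin{enumerate}
\item[(a)] The step size must make the $d$ wanted modes of the power iteration
dominate the others in modulus. The proof in~\cite{tbg} uses this through its
equation~(25), but the step size bound stated there does not imply it. We allow
every step size for which it holds.
\item[(b)] The matrices that converge to a solution of the relaxation are the
normalized ones, $\tilde Q_i(k)D_i(k)^{-1/2}$. This is also the limit at which
the proof in~\cite{tbg} arrives.
\item[(c)] The nodes must order and scale their eigenvectors consistently.
In~\cite{tbg} it is taken for granted that the eigenvector matrices have a
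common invertible limit. We cover all scalings with this property, and we give
a local rule that always has it.
\end{enumerate}

The ingredients have relatives elsewhere. Quotients of consecutive matrix
iterates appear in the block Bernoulli method of Dennis, Traub and
Weber~\cite{dtw}. Closest to our Lemma~\ref{lem:quot} is the generalized
eigenvalue method of lattice field theory, analyzed by L\"uscher and
Wolff~\cite{lw} and by Blossier et al.~\cite{blossier}. The latter work in the
same coordinates as we do and obtain estimates of the same kind for Hermitian
sequences, by a perturbation expansion to all orders. Our sequences need not be
symmetric, and no expansion is used. Reading an eigenvector equation by rows is
the familiar device behind Gershgorin's theorem. Lemma~\ref{lem:avg} is a case
of the dynamic average consensus of Zhu and Mart\'inez~\cite{zm}. No result
from these papers is assumed.

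Sections~\ref{sec:prel} and~\ref{sec:problem} set up the notation and the
problem. Section~\ref{sec:sym} contains the algorithm, the proof and the
example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
All limits and all $\cO$-terms refer to $k\to\infty$, with the other data fixed.
The standard basis of $\mathbb{R}^d$ is $e_1,\dots,e_d$, and
$1_n\in\mathbb{R}^n$ is the vector of ones.

\subsection{Directed graphs}
We consider a directed graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on
$\mathcal{V}=\{1,\dots,n\}$, $n\ge2$, with neighbor sets
$\mathcal{N}_i=\{j:(i,j)\in\mathcal{E}\}$. It is \emph{symmetric} if the reverse
of each edge is an edge. Its Laplacian $L$ is given by
$(Lx)_i=\sum_{j\in\mathcal{N}_i}(x_i-x_j)$. For a connected symmetric graph, $L$
is symmetric and positive semidefinite, and its kernel is spanned by $1_n$. We
write $J=\frac1n1_n1_n^T$ for the orthogonal projection onto this kernel.

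\subsection{Projection onto the orthogonal matrices}
If $W\in GL(d,\mathbb{R})$ has the singular value decomposition $U\Sigma V^T$,
its least squares projection onto the orthogonal group $O(d)$ is
$\PrO(W)=UV^T=W(W^TW)^{-1/2}$. Hence $\PrO$ is smooth on $GL(d,\mathbb{R})$, and
\begin{equation}\label{eq:equiv}
\PrO(WS)=\PrO(W)S\quad\text{for all }S\in O(d).
\end{equation}

\section{Problem formulation}\label{sec:problem}
Each edge has a weight $a_{ij}>0$ and a matrix $R_{ij}\in O(d)$. We put
$a_{ij}=0$ for $(i,j)\notin\mathcal{E}$ and $A=[a_{ij}]$. The synchronization
problem is
\begin{equation*}
(P_1)\qquad \underset{R_1,\dots,R_n\in O(d)}{\text{minimize}}\quad
\sum_{(i,j)\in\mathcal{E}}\frac{a_{ij}}{2}\|R_{ij}-R_i^TR_j\|_F^2 .
\end{equation*}
Let $\Lu$ be the symmetric $nd\times nd$ matrix with the quadratic form
\begin{equation}\label{eq:form}
x^T\Lu x=\sum_{(i,j)\in\mathcal{E}}a_{ij}\|x_i-R_{ij}x_j\|_2^2,
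\qquad x=[x_1^T,\dots,x_n^T]^T,\quad x_i\in\mathbb{R}^d .
\end{equation}
With $X=[R_1,\dots,R_n]^T$, the cost in $(P_1)$ equals
$\frac12\mathrm{tr}(X^T\Lu X)$. The spectral relaxation is
\begin{equation*}
(P_2)\qquad \underset{X\in\mathbb{R}^{nd\times d}}{\text{minimize}}\quad
\tfrac12\mathrm{tr}(X^T\Lu X)\quad\text{subject to}\quad X^TX=nI_d .
\end{equation*}
We denote its set of solutions by $\mathcal{S}_{(P_2)}$ and fix one solution
$\bar X=[\bar R_1^T,\dots,\bar R_n^T]^T$.

\section{Symmetric graphs}\label{sec:sym}

\subsection{The algorithm}
We recall the algorithm of~\cite{tbg}, leaving out one output that plays no role
in the result.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (Thunberg, Bernard and Goncalves)
\smallskip\hrule\medskip
\noindent\textbf{Initialization:} choose $\epsilon_1,\epsilon_2>0$. For
$i\in\mathcal{V}$ and $s=1,\dots,d$, set $\tilde R_i(0)=I_d$ and
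$d_{is}(0)=\tilde d_{is}(0)=\tilde d_{is}(-1)=1$.

\smallskip
\noindent\textbf{Iteration $k\ge1$ at node $i$:}
\begin{enumerate}
\item Set
\[
\tilde R_i(k)=\tilde R_i(k-1)+\epsilon_1\sum_{j\in\mathcal{N}_i}
\big((a_{ij}R_{ij}+a_{ji}R_{ji}^T)\tilde R_j(k-1)
-(a_{ij}+a_{ji})\tilde R_i(k-1)\big).
\]
\item If $\tilde R_i(k-1)$ is invertible and
$\tilde R_i(k-1)^{-1}\tilde R_i(k)$ has $d$ distinct positive eigenvalues, write
this quotient as $P_i^{-1}(k)\bar D_i(k)P_i(k)$ with $\bar D_i(k)$ diagonal, and
set
\[
\tilde Q_i(k)=\tilde R_i(k)P_i^{-1}(k)\bar D_i(k)^{-k},\qquad
\tilde d_{is}(k)=\|\tilde Q_i(k)e_s\|_2^2 .
\]
Otherwise set $\tilde Q_i(k)=\tilde R_i(k)$ and $\tilde d_{is}(k)=1$.
\item Set $D_i(k)=\diag(d_{i1}(k),\dots,d_{id}(k))$, where
\[
d_{is}(k)=d_{is}(k-1)+\tilde d_{is}(k-1)-\tilde d_{is}(k-2)
+\epsilon_2\sum_{j\in\mathcal{N}_i}\big(d_{js}(k-1)-d_{is}(k-1)\big).
\]
\item Output $Q_i^T(k)=\PrO\big(\tilde Q_i(k)D_i(k)^{-1/2}\big)$.
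\end{enumerate}
\hrule\medskip

The output of step~4 is not fed back, so it only has to be defined for large
$k$. By~\eqref{eq:form}, step~1 says that
$\tilde R(k)=[\tilde R_1^T(k),\dots,\tilde R_n^T(k)]^T$ satisfies
\begin{equation}\label{eq:power}
\tilde R(k)=(I-\epsilon_1\Lu)^k\tilde R(0).
\end{equation}

Step~2 leaves the order and the scaling of the eigenvectors open. We always list
the diagonal of $\bar D_i(k)$ in decreasing order. For the scaling we propose
the following rule, which needs no communication.
\begin{enumerate}
\item[(N)] Each column $p$ of $P_i^{-1}(k)$ satisfies $\|p\|_2=1$ and
$w(k)^Tp\ge0$, where $w(k)=[1,k,\dots,k^{d-1}]^T$.
\end{enumerate}
The vector $w(k)$ varies with $k$ because a fixed vector could be orthogonal to
a limiting eigenvector.

\subsection{Analysis}

\subsubsection{Some properties of $\Lu$}
Let $\lambda_1\le\dots\le\lambda_{nd}$ be the eigenvalues of $\Lu$
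(in~\cite{tbg} the order is reversed), with orthonormal eigenvectors
$v_1,\dots,v_{nd}$. The following standard fact is the equality case of Ky Fan's
minimum principle.

\begin{lem}\label{lem:fan}
If $\lambda_d<\lambda_{d+1}$, then
$\mathcal{S}_{(P_2)}=\{\sqrt n\,[v_1,\dots,v_d]S: S\in O(d)\}$.
\end{lem}

\begin{pf}
For feasible $X$, the numbers $t_r=\|X^Tv_r\|_2^2/n$ lie in $[0,1]$ and sum to
$d$. The cost is $\frac n2\sum_r\lambda_rt_r$, which is minimal exactly when
$t_r=0$ for all $r>d$.
\end{pf}

\subsubsection{Convergence analysis}
Table~\ref{tab:cond} lists the hypotheses of Proposition~14 of~\cite{tbg}, with
their original numbers. Only the fourth condition has been changed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
C1 & $\mathcal{G}$ is symmetric and connected.\\ \hline
C2 & Every $R_{ij}$ is orthogonal.\\ \hline
C4$'$ & $\epsilon_1<2/(\lambda_d+\lambda_{nd})$.\\ \hline
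C6 & Every $\bar R_i$ is invertible.\\ \hline
C7 & $\sum_i\bar R_i$ is invertible.\\ \hline
C8 & $\lambda_d<\lambda_{d+1}$.\\ \hline
C9 & $\lambda_1<\dots<\lambda_d$.\\ \hline
C10 & $\epsilon_2<2/\|L\|_2$.\\ \hline
\end{tabular}
\caption{Hypotheses of the convergence result.}\label{tab:cond}
\end{table}

The original condition C4 is $\epsilon_1<2/\|P\|_2$, where
$P=\diag((A+A^T)1_n)+A+A^T$. Half of this bound is always sufficient for C4$'$.
Indeed, \eqref{eq:form} is at most
$\sum a_{ij}(\xi_i+\xi_j)^2=\xi^TP\xi$ with $\xi_i=\|x_i\|_2$, so
$\lambda_{nd}\le\|P\|_2$. Thus C4$'$ holds whenever
$\epsilon_1<2/(\|P\|_2+\lambda_d)$, and under C8 this includes all
$\epsilon_1\le1/\|P\|_2$.

The next lemma describes step~2 at a single node. It is the core of the proof.

\begin{lem}\label{lem:quot}
Let $B,C\in GL(d,\mathbb{R})$ and $\Lambda=\diag(\mu_1,\dots,\mu_d)$, where
$\mu_1>\dots>\mu_d>\nu\ge0$, and put $\rho=\nu/\mu_d$. Let $Y_k$ be real
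$d\times d$ matrices with
\begin{equation}\label{eq:Y}
Y_k=B\Lambda^kC+\cO(\nu^k).
\end{equation}
Then, for all large $k$, the matrix $Y_k$ is invertible, and $Y_{k-1}^{-1}Y_k$
has eigenvalues $\theta_1(k)>\dots>\theta_d(k)>0$ with real eigenvectors
$h_1(k),\dots,h_d(k)$ such that
\begin{equation}\label{eq:claims}
h_s(k)=C^{-1}e_s+\cO(\rho^k),\qquad
\theta_s(k)^{-k}\,Y_kh_s(k)=Be_s+\cO(k\rho^k).
\end{equation}
\end{lem}

\begin{pf}
Write $Y_k=B\Lambda^kC_k$. Then $C_k=C+\cO(\rho^k)$, so $Y_k$ is invertible for
large $k$ and
\[
Y_{k-1}^{-1}Y_k=C_{k-1}^{-1}\Lambda C_k\to C^{-1}\Lambda C .
\]
The characteristic polynomial of the limit changes sign at each $\mu_s$. By the
intermediate value theorem, the quotient eventually has $d$ distinct positive
eigenvalues, and $\theta_s(k)\to\mu_s$.

Fix $s$ and write $\theta=\theta_s(k)$. Scale a real eigenvector $h=h_s(k)$ so
that $z=Ch$ has $\|z\|_2=1$ and $z_s\ge0$. Insert \eqref{eq:Y} into
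$Y_kh=\theta Y_{k-1}h$ and multiply by $B^{-1}$. Since $h$ and $\theta$ are
bounded, row $r$ reads
\begin{equation}\label{eq:key}
(\mu_r-\theta)\,\mu_r^{k-1}z_r=\cO(\nu^k).
\end{equation}
For $r\ne s$ the first factor has a nonzero limit, so $\mu_r^kz_r=\cO(\nu^k)$.
Hence $z=e_s+\cO(\rho^k)$, which is the first claim, and
\[
Y_kh=B\Lambda^kz+\cO(\nu^k)=\mu_s^kz_sBe_s+\cO(\nu^k)
=\mu_s^k\big(Be_s+\cO(\rho^k)\big).
\]
For $r=s$, since $z_s\to1$, equation \eqref{eq:key} gives
$\theta/\mu_s=1+\cO(\rho^k)$. Therefore $(\mu_s/\theta)^k=1+\cO(k\rho^k)$, and
the second claim follows.
\end{pf}

The following lemma describes step~3.

\begin{lem}\label{lem:avg}
Assume C1 and C10. Let $u(k)\to u^*$ in $\mathbb{R}^n$, let $x(0)=u(-1)$, and let
\[
x(k)=(I-\epsilon_2L)x(k-1)+u(k-1)-u(k-2)\quad\text{for }k\ge1 .
\]
Then $x(k)\to Ju^*$.
\end{lem}

\begin{pf}
Since $JL=LJ=0$, induction gives $Jx(k)=Ju(k-1)$, which tends to $Ju^*$. By C1
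and C10, the restriction of $I-\epsilon_2L$ to $1_n^\perp$ has norm $\sigma<1$.
The remainder $y(k)=(I-J)x(k)$ therefore satisfies
\begin{equation}\label{eq:contr}
\|y(k)\|_2\le\sigma\|y(k-1)\|_2+\|u(k-1)-u(k-2)\|_2 .
\end{equation}
So $\ell=\limsup\|y(k)\|_2$ is finite and $\ell\le\sigma\ell$, that is,
$\ell=0$.
\end{pf}

We can now state and prove the main result.

\begin{prop}\label{prop:main}
Assume the conditions in Table~\ref{tab:cond}. Let the eigenvectors in
Algorithm~1 be scaled by rule (N), or in any other way for which
$P_1(k),\dots,P_n(k)$ have a common invertible limit. Then there is $K$ such
that every $\tilde R_i(k)$ is invertible and every $D_i(k)$ is positive definite
for $k\ge K$. There is $S\in O(d)$ such that
\begin{equation}\label{eq:main1}
\tilde Q_i(k)D_i(k)^{-1/2}\to\bar R_iS\quad\text{for all }i\in\mathcal{V},
\end{equation}
so these matrices, stacked, converge to $\bar XS\in\mathcal{S}_{(P_2)}$.
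Moreover,
\begin{equation}\label{eq:main2}
Q_i^T(k)Q_j(k)\to\PrO(\bar R_i)\,\PrO(\bar R_j)^T
\quad\text{for all }i,j\in\mathcal{V}.
\end{equation}
\end{prop}

\begin{pf}
Multiplying $\bar X$ from the right by an orthogonal matrix affects neither the
hypotheses nor, by \eqref{eq:equiv}, the claims. By Lemma~\ref{lem:fan} we may
thus take $\bar X=\sqrt n\,[v_1,\dots,v_d]$. We follow the four steps of the
algorithm.

\textbf{Step 1.} Put $\mu_r=1-\epsilon_1\lambda_r$ and $\nu=\max_{r>d}|\mu_r|$.
For $r>d$ we have $\mu_r<\mu_d$ by C8 and $-\mu_r<\mu_d$ by C4$'$. With C9 this
gives $\mu_1>\dots>\mu_d>\nu$. The orthogonal projection of $\tilde R(0)$ onto
the range of $\bar X$ is $\bar XC$, where $C=\frac1n\sum_i\bar R_i^T$. So
\eqref{eq:power} gives
\[
\tilde R_i(k)=\bar R_i\Lambda^kC+\cO(\nu^k),\qquad
\Lambda=\diag(\mu_1,\dots,\mu_d).
\]
By C6 and C7, Lemma~\ref{lem:quot} applies at every node, with $B=\bar R_i$ and
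with the same $C$. In particular, for large $k$, all $\tilde R_i(k)$ are
invertible and all nodes diagonalize their quotients.

\textbf{Step 2.} Let $H_i(k)=[h_{i1}(k),\dots,h_{id}(k)]$ consist of the
eigenvectors from Lemma~\ref{lem:quot}. The eigenvalues are simple, so
$P_i^{-1}(k)=H_i(k)Z_i(k)$ with $Z_i(k)$ diagonal. Diagonal matrices commute,
and \eqref{eq:claims} yields
\begin{equation}\label{eq:Q}
\tilde Q_i(k)=\big(\bar R_i+\cO(k\rho^k)\big)Z_i(k).
\end{equation}
We claim that the $Z_i(k)$ have a common invertible limit $Z$. If the $P_i(k)$
have one, this is immediate from $H_i(k)\to C^{-1}$. Under (N), put
$c_s=C^{-1}e_s$. Then $w(k)^Th_{is}(k)=w(k)^Tc_s+\cO(k^{d-1}\rho^k)$, and
$w(k)^Tc_s$ is a nonzero polynomial in $k$. If $\tau_s$ is the sign of its
leading coefficient, then $[Z_i(k)]_{ss}=\tau_s/\|h_{is}(k)\|_2$ for large $k$.
This tends to $\tau_s/\|c_s\|_2$, which proves the claim. Thus
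$\tilde Q_i(k)\to\bar R_iZ$.

\textbf{Step 3.} It follows that
$\tilde d_{is}(k)\to Z_{ss}^2\|\bar R_ie_s\|_2^2$. Since $\bar X^T\bar X=nI_d$,
the average of these limits over $i$ is $Z_{ss}^2$. Lemma~\ref{lem:avg}, with
$x_i=d_{is}$ and $u_i=\tilde d_{is}$, gives $D_i(k)\to Z^2$. Hence $D_i(k)$ is
eventually positive definite, and \eqref{eq:main1} holds with
$S=Z(Z^2)^{-1/2}$, a diagonal matrix of signs.

\textbf{Step 4.} The projection is continuous at the invertible matrix
$\bar R_iS$. By \eqref{eq:equiv} we get $Q_i^T(k)\to\PrO(\bar R_i)S$, and
\eqref{eq:main2} follows from $SS^T=I_d$.
\end{pf}

\begin{rem}
Under (N), the errors in \eqref{eq:main1} and \eqref{eq:main2} are
$\cO(\gamma^k)$ for every $\gamma$ with $\max\{\rho,\sigma\}<\gamma<1$. Indeed,
$Z_i(k)=Z+\cO(\rho^k)$, so by \eqref{eq:Q} the errors in $\tilde Q_i(k)$ and
$\tilde d_{is}(k)$ are $\cO(\gamma^k)$. Iterating \eqref{eq:contr} gives the
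same bound for $D_i(k)$, and the remaining operations are smooth near the
limits.
\end{rem}

\begin{rem}\label{rem:power}
In the coordinates $z=Ch$, the quotient is $\Lambda+E_k$ with
$E_k=\cO(\rho^k)$. The argument in~\cite{tbg} passes from such an estimate to
$\Lambda^k(\Lambda+E_k)^{-k}\to I_d$. The estimate alone does not imply this.
For $d=2$ and $E_k=\rho^ke_1e_2^T$, the upper right entry of the product is
$\rho^k(1-(\mu_1/\mu_2)^k)/(\mu_1-\mu_2)$, which is unbounded if
$\rho\mu_1>\mu_2$. Equation \eqref{eq:key} avoids the problem because each row
keeps its own scale $\mu_r^k$.
\end{rem}

\subsection{A numerical example}\label{sec:example}
One instance, which can be solved exactly, shows that the corrections (a)--(c)
are needed. Take $d=1$ and the complete graph on three nodes, with $R_{ij}=-1$
on every edge. Let the weights be symmetric, with $a_{12}=a_{13}=6$ and
$a_{23}=5/2$, and let $\epsilon_2=1/3$. Then
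\[
\Lu=P=\begin{bmatrix}24&12&12\\12&17&5\\12&5&17\end{bmatrix}
\]
has the eigenvalues $6$, $12$, $40$, with the eigenvectors $[-4,3,3]^T$,
$[0,1,-1]^T$, $[3,2,2]^T$. We take $\bar X=\sqrt{3/34}\,[-4,3,3]^T$. Conditions
C1, C2 and C6--C10 hold, and \eqref{eq:main2} asserts that
$Q_1(k)Q_2(k)\to-1$. The original condition C4 reads $\epsilon_1<1/20$, whereas
C4$'$ reads $\epsilon_1<1/23$. The iterates are
\[
17\,\tilde R(k)=(1-6\epsilon_1)^k\,[-4,3,3]^T
+(1-40\epsilon_1)^k\,[21,14,14]^T .
\]

\emph{(a) The step size.} Let $1/23\le\epsilon_1<1/20$. Then
$40\epsilon_1-1\ge1-6\epsilon_1>0$, so every $\tilde R_i(k)$ has the sign
$(-1)^k$. All quotients are negative. Hence $\tilde Q_i(k)=\tilde R_i(k)$,
$D_i(k)=1$ and $Q_1(k)Q_2(k)=1$ for all $k$. For this instance the conclusion
thus fails at every step size that C4 allows and C4$'$ excludes.

\emph{(b) The normalization.} Let $\epsilon_1<1/23$. Rule (N) gives $P_i(k)=1$,
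and the stacked $\tilde Q_i(k)$ tend to $[-4,3,3]^T/17$, which is not feasible
for $(P_2)$. The statement in~\cite{tbg} is phrased with the stacked inverses
$\tilde Q_i(k)^{-1}$. These tend to $17\,[-1/4,1/3,1/3]^T$, which is not even
parallel to $\bar X$.

\emph{(c) The eigenvectors.} Let again $\epsilon_1<1/23$, but take $P_1(k)=-1$
and $P_2(k)=P_3(k)=1$. These are valid diagonalizations. Compared with (N), the
sign of $Q_1(k)$ is reversed for large $k$, so $Q_1(k)Q_2(k)\to1$.

\section{Conclusion}\label{sec:concl}
We gave an elementary proof that the distributed algorithm of~\cite{tbg} for
symmetric graphs converges to a solution of the spectral relaxation. It rests on
the row equations \eqref{eq:key} and the contraction \eqref{eq:contr}. The proof
also provides a geometric rate and a local rule for scaling the eigenvectors.
The step size bound under which it works is shown by an example to be sharp.

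\end{document}
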